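# Reflection Symmetry of Autoregressive Processes on Stiefel Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when an AR(1)-process on a Stiefel manifold, with radially symmetric initial law and isotropic noise, is always reflection symmetric around its noiseless trajectory. On the real and complex manifolds $\mathrm{St}_{n,k}$, $k<n$, this holds if and only if $k\le 2$ or $k=n-1$. Otherwise it fails for arbitrarily small Gaussian noise, although all odd moments of order less than nine vanish. The obstruction is that the Taylor coefficients of the volume density do not Poisson commute. As a consequence, a D'Atri space, even a normal homogeneous one, need not be probabilistic commutative.

## 1 Introduction

Time series of orthonormal frames occur, for example, when a multi-antenna channel is tracked over time. A simple model rotates the current frame by a fixed matrix $\Phi$ and then perturbs it by noise. If the initial frame is known to be near $\mu$, the natural forecast after $\ell$ steps is $\Phi^\ell\mu$.

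Suppose that neither the initial uncertainty nor the noise has a preferred direction. Is a forecast error $v$ then as likely as the error $-v$? If not, which statistic detects the difference?

Autoregressive processes on manifolds go back to Xavier and Manton [14]; see [1] for a recent mean-reverting model. The model above is that of Figueras and Persson [6]. They prove that isotropic noise preserves reflection symmetry on symmetric spaces, such as Grassmann manifolds [6, Corollary 3.8]. On other homogeneous spaces they need an equivariance condition [6, Theorem 3.7], which they satisfy with a noise that depends on the center $\Phi^\ell\mu$. This leaves open what ordinary isotropic noise does on a Stiefel manifold.

Theorem 4.2 answers the first question for all real and complex Stiefel manifolds, and for a family of metrics that contains the canonical and Euclidean ones. Theorem 4.3 shows that the asymmetry is invisible in moments of order less than nine, and exhibits a ninth moment that detects it for the real canonical metric. Both rest on a general obstruction, Theorem 3.3.

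The question is tied to an older one in geometry. Roberts and Ursell [12] studied manifolds on which any two isotropic random steps commute. Kowalski and Prüfer [9] call them *probabilistic commutative*. These are D'Atri spaces, meaning that their local geodesic reflections preserve volume; see the surveys [3, 10]. We know of no earlier example showing that the converse fails. Naturally reductive spaces are D'Atri spaces [5], and Jiménez [8] found some whose invariant differential operators do not commute. That does not decide the matter, because random steps generate only some of those operators. Indeed, all generalized Heisenberg groups are probabilistic commutative, although for most of them the invariant operators do not commute [3]. Theorems 4.2 and 4.4 give infinitely many counterexamples to the converse, one of them in dimension six.

Section 2 turns reflection symmetry into a commutation relation, and Section 3 derives the obstruction from it. Section 4 treats Stiefel, Grassmann and flag manifolds. The determinants needed for Stiefel manifolds are computed in Appendix A.

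## Notation

- $\exp_x$, $\log_x$, $\operatorname{dist}$: the Riemannian exponential, logarithm and distance.
- $\mathcal S_x$: the reflection $\exp_x(v)\mapsto\exp_x(-v)$.
- $\Delta=\operatorname{div}\operatorname{grad}$.
- $\theta(v)$: the volume density, that is, the Jacobian determinant of $\exp_x$ at $v$.
- $\psi_j$: the functions on $TM$ given by $\log\theta(tv)=\sum_j t^j\psi_j(v)$.
- $\sigma_j(D)$: the symbol of order $j$ of a differential operator, obtained by replacing $\partial$ with $\xi$.
- $\{\cdot,\cdot\}$: the Poisson bracket on $TM\cong T^*M$, with $\sigma_{i+j-1}([D,E])=\{\sigma_i(D),\sigma_j(E)\}$.

## 2 Isotropic Noise on Homogeneous Spaces

Throughout, $M=G/H$ is connected of dimension $m$, the group $G$ is compact, and $\mu=eH$. The metric is induced by a nondegenerate $\mathrm{Ad}$-invariant symmetric form on $\mathfrak g$ that is positive definite on $\mathfrak m=\mathfrak h^\perp$. We call such a space *naturally reductive*. Forms that are positive on all of $\mathfrak g$ give the normal homogeneous spaces used in [6].

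The geodesics through $\mu$ are the curves $e^{tv}\mu$ with $v\in\mathfrak m$. The Laplacian is the Casimir operator of the form, so it commutes with every $G$-invariant operator. Since $\operatorname{dist}(\mu,e^{-v}\mu)=\operatorname{dist}(e^v\mu,\mu)$, the reflection $\mathcal S_\mu$ is an involution of the complement of the cut locus; compare [6, Lemma 3.6].

**Definition 2.1.** An *isotropic AR(1)-process* is a process
$$Z_\ell=\exp_{\Phi Z_{\ell-1}}(\varepsilon_\ell),\qquad \Phi\in G,$$
where the density of $Z_0$ is a function of $\operatorname{dist}(\mu,\cdot)$. The $\varepsilon_\ell\in\mathbb R^m$ are i.i.d., isotropic, absolutely continuous and independent of $Z_0$. They are carried to the tangent space by any linear isometry.

The process is *Gaussian with parameters $(s,t)$* if the density of $Z_0$ is proportional to $e^{-\operatorname{dist}(\mu,\cdot)^2/4s}$ and $\varepsilon_\ell\sim N(0,2tI_m)$. We call $Z_\ell$ *reflection symmetric* if its density is almost everywhere invariant under $\mathcal S_{\Phi^\ell\mu}$.

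The noise commutes with isometries, so $\Phi^{-\ell}Z_\ell$ is an isotropic process with $\Phi=e$. In proofs we therefore take $\Phi=e$.

**Lemma 2.2.** *The function $\theta$ extends to an even entire function of exponential type on $\mathfrak m\otimes\mathbb C$. With $C(x)=\frac x2\coth\frac x2$, we have near $0$*
$$\theta(v)=\det\Big(\frac{\sinh(\operatorname{ad}_v/2)}{\operatorname{ad}_v/2}\Big)\,\det\big(\pi_{\mathfrak h}\,C(\operatorname{ad}_v)|_{\mathfrak h}\big).\tag{1}$$

*Proof.* Let $E=(1-e^{-\operatorname{ad}_v})/\operatorname{ad}_v$. The formula for the differential of the group exponential gives $\theta(v)=\det(\pi_{\mathfrak m}E|_{\mathfrak m})$, which is entire of exponential type. By Jacobi's identity for complementary minors, it equals $\det E\cdot\det(\pi_{\mathfrak h}E^{-1}|_{\mathfrak h})$.

Now $E^{-1}=C(\operatorname{ad}_v)+\frac12\operatorname{ad}_v$, while $[v,\mathfrak h]\subset\mathfrak m$ and $\operatorname{tr}\operatorname{ad}_v=0$. This gives (1), whose right side is even. ∎

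In particular $\mathcal S_\mu$ preserves volume, which is D'Atri's theorem [5].

**Lemma 2.3.** *Let $P,Q$ be Markov operators with symmetric $G$-invariant densities. For bounded measurable $f$,*
$$PQ(f\circ\mathcal S_\mu)(\mu)=QPf(\mu).\tag{2}$$
*Hence the law $f\mapsto PQf(\mu)$ is reflection symmetric if and only if $PQ=QP$.*

*Proof.* Let $K$ be the density of $PQ$. For $x=e^v\mu$, invariance gives $K(\mu,e^{-v}\mu)=K(x,\mu)$. The right side is the density of the adjoint $QP$ at $(\mu,x)$. Since $\mathcal S_\mu$ preserves volume, (2) follows. Invariant operators that agree at $\mu$ agree everywhere. ∎

For an isotropic process with initial density $p(\operatorname{dist}(\mu,\cdot))$, let $P$ have density $p(\operatorname{dist}(x,x'))$, and let $Qf(x)$ be the expectation of $f(\exp_x\varepsilon_1)$. The density of $Q$ is symmetric because the geodesic flow is reversible and preserves Liouville measure. The law of $Z_\ell$ is $f\mapsto PQ^\ell f(\mu)$. Thus $Z_\ell$ is reflection symmetric exactly when $[P,Q^\ell]=0$.

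*Remark.* A process started at a fixed point stays reflection symmetric, since the density of $Q^\ell$ is symmetric. Asymmetry requires two different radial laws.

**Definition 2.4.** Let $L_\rho f(x)$ be the average of $f(\exp_x\rho v)$ over the unit vectors $v\in T_xM$. The space $M$ is *probabilistic commutative* if $L_\rho L_{\rho'}=L_{\rho'}L_\rho$ for all sufficiently small $\rho,\rho'$.

## 3 Reflection Symmetry by Poisson Brackets

The operators of the Gaussian process are
$$P_sf(x)=(4\pi s)^{-m/2}\int_M e^{-\operatorname{dist}(x,x')^2/4s}f(x')\,dx',$$
$$Q_tf(x)=(4\pi t)^{-m/2}\int_{T_xM}e^{-|v|^2/4t}f(\exp_xv)\,dv,$$
except that $P_s$ must be normalized by a constant factor $1+O(s)$. For smooth $f$, Laplace's method expands both in powers of the parameter, in the $C^\infty$ topology. The coefficients are self-adjoint differential operators that are invariant under all isometries.

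The next lemma is a heat kernel version of the usual symbol calculus.

**Lemma 3.1.** *As formal power series,*
$$P_t=\Big(\sum_j t^j\hat P_j\Big)e^{t\Delta},\qquad Q_t=\Big(\sum_j t^j\hat Q_j\Big)e^{t\Delta},$$
*where $\hat P_j$ and $\hat Q_j$ have order at most $j$, and*
$$\sum_jt^j\sigma_j(\hat P_j)(\xi)=\theta(2t\xi)^{1/2},\qquad \sum_jt^j\sigma_j(\hat Q_j)(\xi)=\theta(2t\xi)^{-1/2}.$$

*Proof.* Put $v=\log_xx'$. By an amplitude we mean a formal power series $a$ in $v$ and $t$ with coefficients smooth in $x$. Give $v$ weight $1$ and $t$ weight $2$. Let $T[a]$ be the formal expansion of
$$f\longmapsto(4\pi t)^{-m/2}\int e^{-|v|^2/4t}\,a\,f(x')\,dx'.$$
A term of weight $l$ contributes $O(t^{l/2})$, so $T[a]$ is well defined. We have $P_t=T[1]$ and $Q_t=T[\theta^{-1}]$. The Minakshisundaram–Pleijel expansion [2] says that $e^{t\Delta}=T[u]$ for an amplitude with $u|_{t=0}=\theta^{-1/2}$.

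If a vector field $X$ acts in the variable $x$, with $x'$ fixed, then
$$e^{|v|^2/4t}\circ tX\circ e^{-|v|^2/4t}=\tfrac12\langle X,v\rangle+tX.$$
The right side raises weight by at least one. So if $D$ has order at most $l$, then $t^lD\,T[u]=T[u']$, where $u'$ has weight at least $l$ and
$$u'|_{t=0}=\sigma_l(D)(v/2)\,u|_{t=0}.$$

Given $a$, expand $(a/u)|_{t=0}=\sum_l b_l(v)$ into homogeneous terms. Choose $D_{0l}$ of order at most $l$ with symbol $b_l(2\xi)$. Then
$$T[a]=\sum_l t^lD_{0l}\,T[u]+t\,T[a']$$
for some amplitude $a'$. Iterating gives $T[a]=\sum_{i,l}t^{i+l}D_{il}\,e^{t\Delta}$, with $D_{il}$ of order at most $l$. The operator $\sum_{i+l=j}D_{il}$ has order at most $j$ and symbol $b_j(2\xi)$. Now take $a=1$ and $a=\theta^{-1}$. ∎

**Definition 3.2.** The volume density of $M$ is *involutive* if $\{\psi_i,\psi_j\}=0$ for all $i,j$.

*Remark.* A manifold is a D'Atri space exactly when $\theta$ is a first integral of the geodesic flow; see [4]. Definition 3.2 asks that the resulting integrals $\psi_j$ also commute with each other.

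**Theorem 3.3.** *Suppose that the volume density of $M$ is not involutive. Then $M$ is not probabilistic commutative. Moreover, for all but finitely many $\lambda>0$ and each $\ell\ge1$, the state $Z_\ell$ of the Gaussian process with parameters $(\lambda t,t)$ fails to be reflection symmetric for all sufficiently small $t$.*

*Proof.* By Lemma 3.1,
$$\sum_{i,j}s^it^j\,\sigma_{i+j-1}([\hat P_i,\hat Q_j])=-\frac14\,\frac{\theta(2s\xi)^{1/2}}{\theta(2t\xi)^{1/2}}\sum_{i,j}(2s)^i(2t)^j\{\psi_i,\psi_j\}.\tag{3}$$
The right side is nonzero by assumption. Since $\Delta$ commutes with all the coefficients, the formal series
$$[P_s,Q_t]=e^{(s+t)\Delta}\sum_{i,j}s^it^j[\hat P_i,\hat Q_j]$$
is nonzero. Let $R(s,t)$ be its lowest homogeneous part, of degree $N$. Since $Q_t=1+O(t)$, for smooth $f$ we have
$$[P_s,Q_t^\ell]f(\mu)=\ell\,R(s,t)f(\mu)+O\big((s+t)^{N+1}\big).\tag{4}$$
By invariance we can choose $f$ so that the polynomial $\lambda\mapsto R(\lambda,1)f(\mu)$ is nonzero. Away from its roots, Lemma 2.3 gives the second assertion.

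The same computation, with $\theta(2s\xi)^{-1/2}$ in place of $\theta(2s\xi)^{1/2}$, shows that the formal series $[Q_s,Q_t]$ is nonzero. Up to an exponentially small error, $Q_t$ is a mixture of the $L_\rho$ with $\rho$ in any given neighborhood of $0$. These $L_\rho$ therefore cannot all commute. ∎

We shall test involutivity on small submanifolds.

**Lemma 3.4.** *Let $F$ be a component of the fixed set of a compact group of isometries of $M$, and suppose that $F$ is naturally reductive. Then restriction to $TF$ preserves the brackets of the functions $\psi_j^M$. If the volume density of $M$ is involutive, so is that of $F$.*

*Proof.* The symplectic submanifold $TF$ is a component of the fixed set in $TM$. Hamiltonian vector fields of invariant functions are tangent to it, which proves the first claim.

Since $F$ is totally geodesic, the Jacobi equation along a geodesic of $F$ splits into tangential and normal parts. Hence
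$$\theta_M(tv)=\theta_F(tv)\,\theta^\perp(tv),\qquad v\in TF.$$
The geodesic is an orbit of isometries, so in a parallel frame its Jacobi operator has the form $e^{t\Lambda}R_0e^{-t\Lambda}$. Thus $\theta^\perp(tv)$ is entire in $t$.

Suppose that $v$ moves continuously in $TF$ while the function $t\mapsto\theta_M(tv)$ stays fixed. The zeros of $t\mapsto\theta_F(tv)$ then lie in a fixed discrete set. By the argument principle their multiplicities are constant. By Hadamard's theorem, an even entire function of exponential type with value $1$ at $0$ is determined by its zeros. So any flow on $TF$ that preserves every $\psi_i^M$ also preserves every $\psi_j^F$.

Assume that the density of $M$ is involutive. Applying this observation to the Hamiltonian flow of $\psi_i^M|_{TF}$ gives $\{\psi_i^M,\psi_j^F\}=0$ on $TF$ for all $i,j$. We may therefore apply it again, to the flow of $\psi_j^F$, and obtain $\{\psi_j^F,\psi_l^F\}=0$. ∎

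## 4 Classification on Matrix Manifolds

Let $\mathrm{St}_{n,k}$, $1\le k<n$, be the manifold of real or complex $n\times k$ matrices with $X^*X=I_k$. Write $U_n$ for $O(n)$ or $U(n)$ accordingly. A tangent vector at $\mu=I_{n,k}$ is a pair of blocks $(A,B)$ with $A^*=-A$. For $c>0$ we use the $U_n\times U_k$-invariant metric of [7],
$$|(A,B)|^2=\tfrac c2\|A\|_F^2+\|B\|_F^2.$$
The canonical metric is $c=1$ and the Euclidean metric is $c=2$. Put
$$\gamma=1-c,\qquad S=B^*B,\qquad V=\begin{pmatrix}cA&-B^*\\B&0\end{pmatrix},\qquad \langle X,Y\rangle_0=-\tfrac12\operatorname{tr}XY.$$

All these metrics are naturally reductive. For $c=1$, take $G=U_n$ with the form $\langle\cdot,\cdot\rangle_0$. For $c\ne1$, take $G=U_n\times U_k$, acting by $X\mapsto gXu^{-1}$, with the form $\langle\cdot,\cdot\rangle_0\oplus\frac c\gamma\langle\cdot,\cdot\rangle_0$. Then
$$\mathfrak h=\{(\operatorname{diag}(K,L),K)\},\qquad \mathfrak m=\{(V,-\gamma A)\},$$
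and the projection of $(Y,Y')$ to $\mathfrak h$ is given by
$$K=\gamma Y_{11}+cY',\qquad L=Y_{22}.\tag{5}$$

For every $c$, the isometries fixing $\mu$ include the maps $(A,B)\mapsto(UAU^*,U'BU^*)$ with $U\in U_k$ and $U'\in U_{n-k}$, as well as complex conjugation.

### 4.1 The Real Manifold $\mathrm{St}_{5,3}$

Write $cA=\hat a$, where $\hat au=a\times u$, and let $b_1,b_2\in\mathbb R^3$ be the rows of $B$. Set
$$w=Sa,\qquad \nu=b_1\times b_2,\qquad y=\nu\cdot\nu,\qquad z=a\cdot\nu,$$
$$\kappa_1=a\cdot a,\qquad \kappa_2=\operatorname{tr}S,\qquad \kappa_3=a\cdot w+y.$$
The adjugate of $S$ is $\nu\nu^T$, and the $4\times4$ Pfaffians of $V$ are, up to sign, the numbers $a\cdot b_i$ and the entries of $\nu$. Hence
$$S^2=\nu\nu^T+\kappa_2S-yI,\qquad \det(\lambda-V)=\lambda^5+(\kappa_1+\kappa_2)\lambda^3+\kappa_3\lambda.\tag{6}$$

**Proposition 4.1.** *For every $c>0$, the volume density of the real manifold $\mathrm{St}_{5,3}$ is not involutive.*

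*Proof.* An even $O(3)\times O(2)$-invariant polynomial in $(A,B)$ is an orthogonal invariant of the vector $a$ and the symmetric matrix $S$. Such invariants are generated by the numbers $a\cdot S^ja$, $0\le j\le2$, and the characteristic coefficients of $S$. By (6) and $\det S=0$, each $\psi_j$ is therefore a polynomial in
$$\kappa_1,\ \kappa_2,\ \kappa_3,\ y,\ z^2.$$
These have degrees $2,2,4,4,6$. They are algebraically independent, as one sees by taking $S$ diagonal.

The momentum map of $O(5)\times O(3)$ at $(A,B)$ is $(V,-\hat a)$. By (6), the $\kappa_i$ are functions of the momentum map, so they commute with all invariant functions. Consequently
$$\{\psi_i,\psi_j\}=\frac{\partial(\psi_i,\psi_j)}{\partial(y,z^2)}\,\{y,z^2\}.\tag{7}$$
By Lemma A.1, $\{y,z^2\}$ is not identically zero.

Suppose that the density is involutive. Then all the Jacobians in (7) are zero polynomials. Let $\bar\psi_j(y,z^2)$ be obtained by setting $\kappa_1=\kappa_2=\kappa_3=0$. Counting degrees, $\bar\psi_2=0$, $\bar\psi_4=\alpha y$ and $\bar\psi_8=\alpha'y^2$.

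By Lemma A.2(i), $\alpha$ and $\alpha'$ are not both zero. The vanishing of the Jacobians then forces every $\bar\psi_j$ to be independent of $z^2$. Hence $\theta(tv)\equiv1$ at every complex point $v$ with $\kappa_1=\kappa_2=\kappa_3=y=0$. This contradicts Lemma A.2(ii). ∎

### 4.2 Stiefel Manifolds

We can now prove the main theorem. Its positive part uses Selberg's notion of weak symmetry [13]. The new content is that no further cases exist.

**Theorem 4.2.** *Let $M$ be the real or complex manifold $\mathrm{St}_{n,k}$, $1\le k<n$, with any $c>0$. The following are equivalent.*

1. *Every state of every isotropic AR(1)-process on $M$ is reflection symmetric.*
2. *$M$ is probabilistic commutative.*
3. *$k\le2$ or $k=n-1$.*

*If $3\le k\le n-2$, symmetry fails for arbitrarily small Gaussian parameters, as described in Theorem 3.3.*

*Proof.* Assume condition 3. We first find, for each $(A,B)$, an isometry fixing $\mu$ that changes $(A,S)$ into $(-A,S)$.

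- In the real case with $k=1$, we have $A=0$.
- In the real case with $k=2$, take for $U$ the reflection in an eigenline of $S$.
- In the real case with $k=n-1$, write $S=bb^T$. Split $\mathbb R^k$ orthogonally into $\ker A$ and $A$-invariant planes. Let $U$ be the identity on $\ker A$, and on each plane a reflection fixing the component of $b$.
- In the complex case, diagonalize $A$ and adjust the phases of the eigenvectors to make $S$ real. This is possible when $k\le2$ or $\operatorname{rank}S\le1$. Then apply complex conjugation in this basis.

Since $S$ determines $B$ up to $U_{n-k}$, some isometry fixing $\mu$ sends $(A,B)$ to $(-A,-B)$. Thus every density that is invariant under the isometries fixing $\mu$ is reflection symmetric, and condition 1 follows. This also applies to the law after two different isotropic noises. By Lemma 2.3, any two noise operators commute. Letting the noises concentrate on spheres gives condition 2.

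Now let $3\le k\le n-2$. Consider the finite group of isometries generated by

- complex conjugation;
- the sign change of row $i$, for each $i>k+2$;
- the simultaneous sign change of row $j$ and column $j$, for each $4\le j\le k$.

The component of its fixed set through $\mu$ is the real manifold $\mathrm{St}_{5,3}$, with the same $c$. By Proposition 4.1 and Lemma 3.4, the density of $M$ is not involutive. Theorem 3.3 completes the proof. ∎

Next we locate the asymmetry among the moments of the forecast error
$$v_\ell=\log_\mu(\Phi^{-\ell}Z_\ell).$$
Let $\mathbb E$ denote ordinary expectation, and define the polynomial of degree nine
$$\omega(A,B)=\operatorname{tr}(A^2SAS^2).$$

**Theorem 4.3.** *(i) For every isotropic AR(1)-process on a real or complex Stiefel manifold, with any $c>0$, all odd moments of $v_\ell$ of order less than nine vanish. In particular $\Phi^\ell\mu$ is an exponential barycenter of $Z_\ell$, that is, $\mathbb E[v_\ell]=0$.*

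*(ii) On the real manifold $\mathrm{St}_{n,k}$ with $3\le k\le n-2$ and the canonical metric, there is a constant $C_{n,k}\ne0$ such that, for each $\ell\ge 1$, the Gaussian process satisfies*
$$\mathbb E[\omega(v_\ell)]=C_{n,k}\,\ell\,s^4t^4(s^2-t^2)+O\big((s+t)^{11}\big)\qquad\text{as }s,t\to0.$$

*Proof.* The $U_k\times U_{n-k}$-invariant polynomials are generated by traces of words in $A$ and $S$ [11]. Since $\bar A=-A^T$ and $\bar S=S^T$, the map $v\mapsto-\bar v$ replaces the trace of a word by the trace of the reversed word.

A word in two letters is a cyclic shift of its reverse unless both letters occur at least three times. Such a word has degree at least nine in $(A,B)$. In degree nine the only exceptions, up to cyclic shifts, are $A^2SAS^2$ and its reverse.

So an odd polynomial of degree less than nine vanishes if it is invariant under all isometries fixing $\mu$. The law of $v_\ell$ is invariant under these isometries, and averaging over them proves (i). In the real case we also see that every homogeneous invariant of degree nine is a multiple of $\omega$.

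For (ii), note that $[\hat P_i,\hat Q_j]$ is real, skew-adjoint and invariant. If it is nonzero, its principal symbol is an odd invariant polynomial, so its order is at least nine. Its order is also at most $i+j-1$. It therefore vanishes when $i+j\le9$.

The function $\psi_2$ is a combination of $\operatorname{tr}V^2$ and $\operatorname{tr}A^2$, so it commutes with all $\psi_j$. By (3), the part of $[P_s,Q_t]$ of degree ten has order at most nine and symbol
$$2^8s^4t^4(s^2-t^2)\{\psi_4,\psi_6\}.$$

We have $\{\psi_4,\psi_6\}=\beta\omega$ for some constant $\beta$. To see that $\beta\ne0$, restrict to the copy of $\mathrm{St}_{5,3}$ used above. With $r=n-k$, Lemma 3.4, the chain rule (7) and Lemma A.3 show that the bracket restricts to
$$\frac{(6r-17)(7r-4)}{175\cdot12^5}\,\{y,z^2\}\not\equiv0.$$

Let $f$ be $\omega\circ\log_\mu$ multiplied by a smooth radial cutoff that equals $1$ near $\mu$. The cutoff changes the expectation by an exponentially small amount. Since $f\circ\mathcal S_\mu=-f$, formula (2) gives
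$$P_sQ_t^\ell f(\mu)=\tfrac12[P_s,Q_t^\ell]f(\mu).$$
All derivatives of $f$ of order less than nine vanish at $\mu$. So by (4) the last expression equals
$$2^7\beta\,\ell\,s^4t^4(s^2-t^2)\;\omega(\partial)\omega+O\big((s+t)^{11}\big).$$
If $\omega=\sum\omega_Iv^I$ in orthonormal coordinates, then $\omega(\partial)\omega=\sum I!\,\omega_I^2>0$. The normalization of $P_s$ affects only the error term. ∎

*Remark.* When the noise and the initial spread have amplitude $\epsilon$, the statistic $\omega(v_\ell)$ has size $\epsilon^9$, while its mean is $O(\epsilon^{20})$. The asymmetry would therefore be very hard to see in a small-noise simulation.

### 4.3 Grassmann and Flag Manifolds

**Theorem 4.4.** *Let $G$ be a compact connected simple group of type $A$, $D$ or $E$, and let $H$ be a closed connected subgroup of maximal rank. For the normal metric on $G/H$, each of conditions 1 and 2 of Theorem 4.2 holds if and only if $G/H$ is a symmetric space. In particular, among the manifolds of flags in $\mathbb C^n$ they hold only for the Grassmann manifolds.*

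*Proof.* First consider $SU(3)/T^2$. A complexified tangent vector is a $3\times3$ matrix $v$ with zero diagonal. For $\{i,j,l\}=\{1,2,3\}$ put $x_l=v_{ij}v_{ji}$, and let $e_1,e_2,e_3$ be the elementary symmetric functions of the $x_l$.

The $\psi_j$ are invariant under the torus, under permutations and under transposition. They are therefore polynomials in the independent invariants $e_1,\det v,e_2,e_3$. The first two are characteristic coefficients of $v$, so they commute with all invariant functions. The brackets $\{x_1,x_2\}$, $\{x_2,x_3\}$ and $\{x_3,x_1\}$ all equal the same nonzero multiple of $v_{12}v_{23}v_{31}-v_{13}v_{32}v_{21}$. Multiplying by the Jacobian of $(e_1,e_2,e_3)$ gives $\{e_2,e_3\}\not\equiv0$.

Suppose that $e_1=\det v=0$. Then $v^3=0$, so $\operatorname{ad}_v^4Y=6v^2Yv^2$ and $\operatorname{ad}_v^5=0$. We use the expansion
$$C(tx)=1+\tau x^2-\tfrac15\tau^2x^4+\tfrac2{35}\tau^3x^6+\cdots,\qquad \tau=t^2/12.\tag{8}$$
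The compression of $C(t\operatorname{ad}_v)-1$ to the diagonal matrices has zero row sums and off-diagonal entries $-w_l$, where $w_l=2\tau x_l+\frac65\tau^2x_ix_j$. By (1),
$$\theta(tv)=1+2\sum_lw_l+3\sum_{l<l'}w_lw_{l'}=1+\tfrac{72}5e_2\tau^2-\tfrac{108}5e_3\tau^3+O(\tau^4).$$
Hence $\{\psi_4,\psi_6\}$ is a nonzero multiple of $\{e_2,e_3\}$, and the density of $SU(3)/T^2$ is not involutive.

In general, if $[\mathfrak m,\mathfrak m]\subset\mathfrak h$, then the simply connected space $G/H$ is symmetric. Its geodesic symmetry reverses all tangent vectors, so both conditions follow as in Theorem 4.2.

Otherwise there are roots $\alpha,\beta,\alpha+\beta$ of $G$ that are not roots of $H$. All roots have the same length, so these and their negatives are the only roots in their plane. The fixed set of the torus with Lie algebra $\ker\alpha\cap\ker\beta$ thus has a normal homogeneous $SU(3)/T^2$ as a component. By Lemma 3.4 and Theorem 3.3, both conditions fail. ∎

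## Appendix A: Computations in $\mathfrak{so}(5)$

We keep the notation of Section 4.1 and extend all products bilinearly to complex vectors. Write $(u,\eta,p_1,p_2)$ for the skew matrix whose diagonal blocks are $\hat u$ and $\left(\begin{smallmatrix}0&-\eta\\\eta&0\end{smallmatrix}\right)$, and whose lower left block has rows $p_1,p_2$. These coordinates are orthonormal for $\langle\cdot,\cdot\rangle_0$. Block multiplication shows that $\operatorname{ad}_V$ sends this matrix to
$$\Big(a\times u+\sum_i b_i\times p_i,\ \ b_1\cdot p_2-b_2\cdot p_1,\ \ a\times p_1+b_1\times u+\eta b_2,\ \ a\times p_2+b_2\times u-\eta b_1\Big).\tag{9}$$

**Lemma A.1.** *We have $\{y,z^2\}=\pm4z\det(a,w,\nu)\not\equiv0$.*

*Proof.* For $SO(5)$-invariant functions, written in terms of the momentum $V$, the bracket is $\pm\langle[V,\nabla f],\nabla g\rangle_0$. Here $\nabla z=(\nu,0,b_2\times a,a\times b_1)$. By (9), the derivative of $\nu$ in the direction $[V,\nabla z]$ is $w\times a$. So $\{y,z\}=\pm2\nu\cdot(w\times a)$.

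For $a=(1,1,1)$, $b_1=(1,0,0)$ and $b_2=(0,2,0)$ we get $z\det(a,w,\nu)=12$. ∎

From now on assume $\kappa_1=\kappa_2=\kappa_3=0$. By (6), $V$ is nilpotent. Moreover
$$\hat a^2=aa^T,\qquad \hat a^3=0,\qquad Sw=z\nu-ya,\qquad S\nu=0,$$
$$a\cdot w=-y,\qquad w\cdot w=z^2,\qquad w\cdot\nu=0.$$
The Gram determinant of $a,w,\nu$ is $-y^3-z^4$.

Let $G_j$ be the compression of $\operatorname{ad}_V^{2j}$ to the coordinates $(u,\eta)$, and put $W=aw^T+wa^T$. We claim that
$$G_1=\begin{pmatrix}aa^T+S&2\nu\\2\nu^T&0\end{pmatrix},\quad G_2=\begin{pmatrix}5\nu\nu^T-2W-5yI&2za\\2za^T&5y\end{pmatrix},\quad G_3=5\begin{pmatrix}ww^T&-zw\\-zw^T&z^2\end{pmatrix}.$$

Indeed, with $T_i=ab_i^T+b_ia^T-2(a\cdot b_i)I$, applying (9) twice gives
$$\operatorname{ad}_V^2(u,0,0,0)=\big((aa^T+S)u,\ 2\nu\cdot u,\ T_1u,\ T_2u\big),$$
$$\operatorname{ad}_V^2(0,1,0,0)=(2\nu,\ 0,\ a\times b_2,\ -a\times b_1).$$
This gives $G_1$. The matrix $G_2$ is the Gram matrix of these images, and it follows from
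$$(aa^T+S)^2=W+\nu\nu^T-yI,\qquad T_1^2+T_2^2=-3W-4yI,\qquad T_1(a\times b_2)=T_2(a\times b_1).$$

For $G_3$ we use that every nilpotent $V\in\mathfrak{so}(5,\mathbb C)$ satisfies
$$\operatorname{ad}_V^6Y=5\langle V^3,Y\rangle_0V^3,\qquad\text{and hence}\qquad \operatorname{ad}_V^7=0.$$
Regular nilpotent elements are conjugate and dense among the nilpotent ones. So it suffices to check $V=E_{12}+E_{23}+E_{34}+E_{45}$, in the model with antidiagonal form of alternating signs. Both sides vanish on the Cartan subalgebra and on all root spaces except the lowest, which is spanned by $E_{41}+E_{52}$. On that element both equal $-5V^3$. Finally, the $(u,\eta)$-component of our $V^3$ is $(w,-z)$, which proves the claim.

The first determinant in (1) now equals $1$. By (5) and (8),
$$\theta(tv)=\det(I+DN),\qquad D=\operatorname{diag}(\gamma,\gamma,\gamma,1),\qquad N=\tau G_1'-\tfrac15\tau^2G_2+\tfrac2{35}\tau^3G_3.\tag{10}$$
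Here $G_1'$ is $G_1$ with $aa^T$ replaced by $aa^T/c$. This accounts for the term $\tau\gamma^2aa^T/c$ contributed by the second factor of $G$. For $c=1$, formula (10) is (1) for $G=O(5)$.

**Lemma A.2.** *There are complex points with $\kappa_1=\kappa_2=\kappa_3=0$ at which $(y,z)=(1,0)$, and others at which $(y,z)=(0,1)$. For every $c>0$ the following hold.*

*(i) If $(y,z)=(1,0)$, the coefficients of $t^4$ and $t^8$ in $\theta(tv)$ are not both zero.*

*(ii) If $(y,z)=(0,1)$, then $\theta(tv)$ is not constant.*

*Proof.* An example of the first kind is
$$a=\tfrac{1+i}2(1,i,0),\qquad b_1=e^{i\pi/4}(1,0,0),\qquad b_2=e^{-i\pi/4}(0,1,0).$$
An example of the second kind is
$$a=\tfrac1{\sqrt2}(1,-i,0),\qquad b_1=\tfrac12(1,i,\sqrt2),\qquad b_2=\tfrac i2(1,i,-\sqrt2).$$
In both cases we write $N$ in the basis formed by $a,w,\nu$ and the unit vector in the $\eta$-direction. The matrix $D$ is unchanged.

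(i) Here $N$ is block diagonal, with blocks
$$\begin{pmatrix}\frac35\tau^2&-(1+\frac1c)\tau\\ \tau-\frac27\tau^3&\frac35\tau^2\end{pmatrix},\qquad\begin{pmatrix}0&2\tau\\2\tau&-\tau^2\end{pmatrix}.$$
With $q=\gamma^2(1+1/c)$ this gives
$$\theta(tv)=\Big(1+\big(\tfrac65\gamma+q\big)\tau^2+\big(\tfrac9{25}\gamma^2-\tfrac27q\big)\tau^4\Big)\Big(1-(1+4\gamma)\tau^2\Big).$$
If the coefficients of $\tau^2$ and $\tau^4$ both vanish, then $q=1+\frac{14}5\gamma$ and $\frac9{25}\gamma^2-\frac27q=(1+4\gamma)^2$. Hence
$$\tfrac{391}{25}\gamma^2+\tfrac{44}5\gamma+\tfrac97=0.$$
The discriminant is $-\frac{524}{175}$, so there is no real solution.

(ii) Here
$$N=\begin{pmatrix}0&\frac25\tau^2&\tau/c&-\frac25\tau^2\\ \tau&\frac27\tau^3&\frac25\tau^2&-\frac27\tau^3\\ -\tau^2&\tau&0&2\tau\\ 2\tau&-\frac27\tau^3&-\frac25\tau^2&\frac27\tau^3\end{pmatrix}.$$
Put $\delta=\frac2{7c}-\frac4{25}$. The nonzero principal minors are as follows.

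| Indices | Minor |
|---|---|
| $2$ and $4$ | $\frac27\tau^3$ |
| $12$ and $23$ | $-\frac25\tau^3$ |
| $13$ | $\tau^3/c$ |
| $14$ and $34$ | $\frac45\tau^3$ |
| $123$ | $\tau^3/c+\delta\tau^6$ |
| $134$ | $4\tau^3/c+\delta\tau^6$ |
| $1234$ | $9\delta\tau^6$ |

Each index other than $4$ carries a factor $\gamma$ in (10). Therefore
$$\theta(tv)=1+\Big(\tfrac27+\tfrac{66}{35}\gamma-\tfrac45\gamma^2+\frac{\gamma^2(5+\gamma)}c\Big)\tau^3+\gamma^2(1+10\gamma)\,\delta\,\tau^6.$$
The coefficient of $\tau^6$ vanishes only for $c=1$, $\frac{11}{10}$ and $\frac{25}{14}$. At these values the coefficient of $\tau^3$ equals $\frac27$, $\frac{5147}{38500}$ and $-\frac{163}{700}$, respectively. ∎

**Lemma A.3.** *Let $M$ be the real manifold $\mathrm{St}_{n,k}$ with $c=1$, $k\ge3$ and $r=n-k\ge2$. On complex tangent vectors to $\mathrm{St}_{5,3}\subset M$ with $\kappa_1=\kappa_2=\kappa_3=0$,*
$$12^2\,\psi_4^M=\frac{6r-17}5\,y,\qquad 12^3\,\psi_6^M=\frac{7r-4}{35}\,z^2.$$

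*Proof.* In (1), split
$$\mathfrak h=\mathfrak{so}(2)\oplus(\mathbb R^2\otimes\mathbb R^{r-2})\oplus\mathfrak{so}(r-2).$$
The compression of $C(t\operatorname{ad}_V)$ preserves this splitting and is the identity on the last summand. By (10), the first summand contributes $1-y\tau^2+\frac27z^2\tau^3$.

The middle summand contributes $r-2$ copies of the lower right $2\times2$ block of $C(tV)$. The matrix $\Gamma=BB^T$ has trace $0$ and determinant $y$, and the block equals
$$I-\tau\Gamma+\tfrac15\tau^2\big((Ba)(Ba)^T+yI\big).$$
Its determinant is $1+\frac65y\tau^2+\frac15z^2\tau^3+O(\tau^4)$. Taking logarithms gives the result. ∎
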